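# Gaussian mixtures as contrastive noise: Exact error exponents and sharp thresholds for ICA models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise-contrastive estimation gains when Gaussian noise is replaced by a Gaussian mixture. The data follow an $n$-dimensional ICA model whose sources share a known non-Gaussian density, subject to regularity and moment conditions. Error is measured by the large-sample covariance of the estimator. The mixture may have arbitrary weights, means and covariance matrices, chosen with knowledge of the true parameters. We find the exact exponential growth rate of the smallest error attainable with $e^{nR}$ components. With equally many data and noise points, there is a sharp threshold in $R$, which may be infinite. Below it, every mixture loses an exponential factor against maximum likelihood. Above it, a suitable mixture loses only the factor two. For Laplacian sources, the threshold is at $(1.241\ldots)^n$ components. For sources with density proportional to $\exp(-|s|^\beta)$, $\beta>2$, no exponential number of components is enough. The threshold is then at $[C_\beta(\ln n)^{1/2-1/\beta}]^n$ components, and we compute the constant $C_\beta$.

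## 1 Introduction

Noise-contrastive estimation (NCE) fits an unnormalized model by logistic regression between the data and artificial noise (Gutmann & Hyvärinen, 2010). Its accuracy depends on the noise. If the noise has the same distribution as the data, the asymptotic covariance is twice the Cramér–Rao bound. In practice, the noise must be easy to sample and to evaluate, and Gutmann and Hyvärinen suggest Gaussians, Gaussian mixtures and ICA distributions, among others. Their main experiment contrasts Laplacian ICA data with one Gaussian.

One Gaussian can be a poor choice in high dimension. Lee et al. (2023) considered independent coordinates with density proportional to $\exp(-s^4)$, up to scale, and proved that the moment-matched Gaussian gives an error exponential in the dimension. Related results show that a distant noise distribution flattens the objective (Liu et al., 2022) and spoils the estimate of the normalization constant (Chehab et al., 2023b). Optimal noise has been studied without a constraint on its complexity, but it may be hard to sample (Chehab et al., 2023a).

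Gaussian mixtures are the natural remedy, since they approximate any density once they have enough components. The problem is to find what the best mixture of a given size achieves. A lower bound must cover all weights, means and full covariance matrices. It must also account for components that approximate the data together although none does so alone.

Here, we solve this problem for ICA models on the exponential scale. The optimization over mixtures in $\mathbb R^n$ reduces to a variational problem for one source. The resulting lower bound holds in every dimension and every direction of the demixing matrix, and random mixtures attain its exponent. We then locate the number of components at which the factor two becomes attainable.

Section 2 states the general results. Section 3 computes the threshold for super-Gaussian and sub-Gaussian sources, including the two examples above. Section 4 concludes and discusses related work in information theory. All proofs are in the appendix.

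## 2 Estimation with Gaussian mixture noise

### 2.1 Definition of the error

The data are $\mathbf x=A\mathbf s\in\mathbb R^n$, where $A$ is invertible and the sources $s_i$ are independent with known density $p$. The model is

$$\ln p_m(\mathbf x;\theta)=\sum_{i=1}^n\ln p(\mathbf b_i\mathbf x)+c,\qquad \theta=\{B,c\}, \tag{1}$$

where the $\mathbf b_i$ are the rows of $B$ and the true value is $B^\star=A^{-1}$. Throughout, we make the following assumption.

**(S)** *The density $p$ is positive on $\mathbb R$, locally absolutely continuous, non-Gaussian and of mean zero. Under $p$, both $s$ and $\psi(s)=p'(s)/p(s)$ have finite moments of all orders.*

Denote the data density by $p_d$ and the noise density by $p_n$. With $T$ data points and $\nu T$ noise points, $\nu\ge1$, the asymptotic covariance of $\sqrt T(\hat\theta_T-\theta^\star)$ is

$$\Sigma=\mathcal I^{-1}-(1+1/\nu)\,\mathcal I^{-1}\mathbf m\mathbf m^T\mathcal I^{-1}, \tag{2}$$

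where

$$\mathcal I=\int \mathbf g\mathbf g^Tw,\qquad \mathbf m=\int\mathbf g\,w,\qquad w=\frac{\nu p_np_d}{p_d+\nu p_n},$$

and $\mathbf g=\nabla_\theta\ln p_m$ at $\theta^\star$ (Gutmann & Hyvärinen, 2010, Theorem 3, for $\nu=1$; 2012, for general $\nu$). All our statements about error concern this matrix. Thus $T$ tends to infinity first, with $n$ and the noise fixed.

The last entry of $\mathbf g$ is one, so $\mathcal I^{-1}\mathbf m$ is the last unit vector. The block $\Sigma_B$ of $\Sigma$ that belongs to $B$ is therefore the corresponding block of $\mathcal I^{-1}$. We compare it with the Cramér–Rao bound $\Sigma_{\rm CR}$ of the normalized model.

Linear maps preserve Gaussian mixtures, so we work in source coordinates, where $p_d=p^{\otimes n}$. Write $B=(I+V)B^\star$. The score in direction $V$ is

$$\xi_V(\mathbf s)=\sum_{i,j}V_{ij}\psi(s_i)s_j+\operatorname{tr}V .$$

By the Schur complement formula, $\Sigma_B^{-1}$ and $\Sigma_{\rm CR}^{-1}$ are, respectively, the quadratic forms

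$$N(V)=\min_{a\in\mathbb R}\int(\xi_V-a)^2w,\qquad F(V)=\int\xi_V^2\,p_d. \tag{3}$$

An inequality $\Sigma_B\succeq\lambda\Sigma_{\rm CR}$ says that every linear function of $B$ is estimated with at least $\lambda$ times the optimal variance. We write $\Sigma_B\sim2\Sigma_{\rm CR}$ if $\Sigma_B$ lies between $(2-o(1))\Sigma_{\rm CR}$ and $(2+o(1))\Sigma_{\rm CR}$ as $n\to\infty$. Constants denoted by $C$ never depend on $n$, $A$ or the noise.

### 2.2 Connection to covering

Define the overlap of data and noise by

$$\Omega=\int\min(p_d,\nu p_n). \tag{4}$$

Overlaps of this kind govern the estimation of normalization constants (Meng & Wong, 1996; Micaletto, 2026). Here, the overlap controls the whole matrix $\Sigma_B$.

**Lemma 1 (Overlap and covariance).**

*(a) For every $\epsilon\in(0,1)$ there is a $C$ such that $N\le C\,\Omega^{1-\epsilon}F$ for every noise density.*

*(b) Let $q$ be a mixture of $K$ Gaussians on $\mathbb R^{n-2}$, and let $\Omega_0=\int\min(p^{\otimes(n-2)},\nu q)$. Then some mixture of $\binom n2K$ Gaussians on $\mathbb R^n$ gives $N\ge C^{-1}n^{-4}\Omega_0F$.*

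*(c) If $\nu=1$ and $\int|p_n-p_d|\to0$, then $\Sigma_B\sim2\Sigma_{\rm CR}$.*

The task is thus to cover a product density with Gaussians. For $u=(\mu,\sigma)$ with $\sigma>0$, let $\varphi_u$ be the density of $\mathcal N(\mu,\sigma^2)$, and let $\varphi$ be the standard normal density. For a joint law $Q$ of such a random pair $U$ and a real variable $X$, put

$$D_1=D(Q_X\|p),\qquad D_2=\mathrm E\,D(Q_{X|U}\|p),\qquad D_3=\mathrm E\,D(Q_{X|U}\|\varphi_U),$$

where $D$ is the Kullback–Leibler divergence. Note that $D_2=D_1+I(U;X)$. For $R,\rho\ge0$, define

$$\mathcal E(R,\rho)=\inf_Q\max\{D_1,\;D_2-R,\;D_3-\rho\}. \tag{5}$$

The three terms describe three ways to lose overlap. The mixture may cover only atypical data. It may have too few components to cover them all. Finally, it may cover them with the tails of its components. The function $\mathcal E$ is finite, nonnegative, nonincreasing and 1-Lipschitz in each argument.

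### 2.3 Properties of the best mixture

Our first theorem identifies $\mathcal E$ as the error exponent.

**Theorem 1 (Exact exponent).** *Assume (S).*

*(a) For every $\epsilon\in(0,1)$ there is a $C$ such that, for all $n$, $K$ and $\nu\ge1$, every mixture of at most $K$ Gaussians satisfies*

$$\Omega\le e^{-n\mathcal E},\qquad \Sigma_B\succeq C^{-1}e^{(1-\epsilon)n\mathcal E}\,\Sigma_{\rm CR},\qquad\text{where }\ \mathcal E=\mathcal E\Big(\frac{\ln K}n,\frac{\ln\nu}n\Big). \tag{6}$$

*(b) Let $K_n\ge n^2$, $n^{-1}\ln K_n\to R<\infty$ and $n^{-1}\ln\nu_n\to\rho<\infty$. There are mixtures of at most $K_n$ Gaussians with*

$$\Sigma_B\preceq e^{n\mathcal E(R,\rho)+o(n)}\,\Sigma_{\rm CR}.$$

*Their weights are equal, and their covariance matrices are diagonal in source coordinates.*

Unequal weights and correlations between the source coordinates therefore do not improve the exponent. Taking traces gives the mean squared error.

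**Corollary 1.** *Under the conditions of Theorem 1(b), the infimum of $\operatorname{tr}\Sigma_B/\operatorname{tr}\Sigma_{\rm CR}$ over mixtures of at most $K_n$ Gaussians is $e^{n\mathcal E(R,\rho)+o(n)}$.*

We next ask when the exponent vanishes. Call $Q$ a *representation* of $p$ if $X$ has density $p$ and, given $U$, has density $\varphi_U$. Define

$$R_c=\inf\{I(U;X):Q\text{ is a representation of }p\}, \tag{7}$$

with $R_c=\infty$ if there is none.

**Theorem 2 (Threshold).** *Assume (S) and let $\nu=1$. Then $R_c>0$, and the following hold.*

*(a) If $R<R_c$, then $\mathcal E(R,0)>0$.*

*(b) If $R>R_c$, there are mixtures of at most $e^{nR}$ Gaussians with $\Sigma_B\sim2\Sigma_{\rm CR}$.*

Since $R_c>0$, subexponentially many components give an exponential error for every source density that satisfies (S). Above $R_c$, the mixture is as good as noise drawn from the data distribution.

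### 2.4 Consequences for the choice of the noise

Suppose that the components are evaluated separately. One pass over the sample then costs $K(1+\nu)T$ evaluations, and the sample size needed for a given error is proportional to the variance. The cost of the best mixture thus has exponent $R+\rho+\mathcal E(R,\rho)$. By the Lipschitz property, this is at least $\mathcal E(0,0)$. In this cost model, neither exponentially many components nor exponentially many noise points per observation improve the exponent.

Components with heavier radial tails do not change the results either. A multivariate Gaussian scale mixture is a density $\int\mathcal N(\boldsymbol\mu,\tau\Lambda)\,\pi(d\tau)$ with a scalar $\tau>0$. The multivariate $t$ distribution is an example.

**Corollary 2.** *Assume (S). Every mixture of $K$ multivariate Gaussian scale mixtures satisfies*

$$\Omega\le2\exp\Big[-n\mathcal E\Big(\frac{\ln(3n^2K)}n,\frac{\ln\nu}n\Big)\Big]+C^nK\nu\,e^{-n^2/4}.$$

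With Lemma 1(a), this gives the same exponent and the same thresholds for the larger class. By contrast, the true ICA distribution, used as noise, gives the factor two and needs only $n$ univariate densities.

## 3 Explicit thresholds

### 3.1 Super-Gaussian sources

Many super-Gaussian densities are laws of $\sigma Z$, where $Z$ is standard normal and $\sigma$ is an independent scale. These densities have other representations too, with varying means. The next theorem shows that none of them is better.

**Theorem 3 (Scale mixtures).** *Assume (S), and let $S$ have density $p$. For $0<t<1$, put*

$$M(t)=\int|z|^{-t}\varphi(z)^{1-t}\,dz\cdot\int|s|^tp(s)^{1+t}\,ds .$$

*Then*

$$2\,\mathcal E(R,\rho)\ge-\ln M(t)-tR-(1-t)\rho. \tag{8}$$

*If $p$ is a scale mixture of centered Gaussians, then*

$$R_c=\mathrm E\ln\big(|Z|\varphi(Z)\big)-\mathrm E\ln\big(|S|p(S)\big). \tag{9}$$

The right side of (9) is the entropy of $\ln|S|$ minus that of $\ln|Z|$.

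The densities proportional to $\exp(-|s|^\beta)$ with $1\le\beta<2$ satisfy (S) and are scale mixtures (West, 1987). For them, $R_c=G(2)-G(\beta)$, where

$$G(\beta)=\ln\frac{\beta}{2\Gamma(1/\beta)}+\frac{\Psi(1/\beta)-1}{\beta}$$

and $\Psi$ is the digamma function. For the Laplacian sources of Gutmann and Hyvärinen (2010), with $\gamma$ denoting Euler's constant,

$$R_c=\frac{1+\gamma-\ln\pi}2=0.2162\ldots,\qquad e^{R_c}=1.241\ldots \tag{10}$$

In this case,

$$M(t)=\frac{\Gamma\big(\frac{1-t}2\big)\,\Gamma(1+t)}{[\pi(1-t)]^{(1-t)/2}\;2^t\,(1+t)^{1+t}},$$

and $\ln M(0.1)<-0.014$. For $\nu=1$, every mixture of $K$ Gaussians thus satisfies $\Omega\le K^{1/20}e^{-0.007n}$, in every dimension.

### 3.2 Sub-Gaussian sources

The threshold above tends to zero as $\beta$ increases to two. For every $\beta>2$, however, it is infinite, and the critical number of components grows faster than any exponential.

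**Theorem 4 (Light tails).** *Let $p(s)\propto\exp(-|s|^\beta)$ with fixed $\beta>2$, let $\nu=1$, and put*

$$\kappa_n=\frac{2\,\Gamma(1+1/\beta)}{\sqrt\pi}\Big(\frac{\ln n}e\Big)^{1/2-1/\beta}. \tag{11}$$

*Fix $\epsilon\in(0,1)$.*

*(a) For all large $n$, every mixture of at most $[(1-\epsilon)\kappa_n]^n$ Gaussians satisfies $\Sigma_B\succeq\exp(n^\epsilon/3)\,\Sigma_{\rm CR}$.*

*(b) There are mixtures of at most $[(1+\epsilon)\kappa_n]^n$ Gaussians with $\Sigma_B\sim2\Sigma_{\rm CR}$.*

The logarithm comes from the largest coordinate. Among $n$ sources, the largest has size about $(\ln n)^{1/\beta}$. Among $n$ Gaussian variables of width $\sigma$, it has size about $\sigma\sqrt{2\ln n}$. The components must therefore narrow as $n$ grows, and more of them are needed to fill the bulk of the data.

The case $\beta=4$ is the distribution of Lee et al. (2023). Their model estimates only the scales of the coordinates, which amounts to restricting (3) to diagonal $V$. Our lower bounds hold for all $V$, so they apply to that model as well. For any fixed $R$, its error stays exponential with $e^{nR}$ arbitrary Gaussians.

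## 4 Conclusion

We found the exact error exponent of NCE with the best Gaussian mixture noise, for ICA models that satisfy (S). We also located the threshold for attaining the factor two, explicitly for Gaussian scale mixtures and for the densities $\exp(-|s|^\beta)$ with $\beta>2$. The proofs show that the total variation distance between the data and the best mixture jumps from one to zero at the same threshold.

The results concern the large-sample covariance and do not describe the estimator at a fixed sample size. They also leave open the behavior exactly at the threshold.

Our tools come from information theory. Equation (7) is analogous to the common information of Wyner (1975), whose converse and random covering arguments we adapt. Inequality (15) below is the soft-covering lemma (Han & Verdú, 1993; Cuff, 2013). Exponential converses were obtained for common information by Yu and Tan (2018), and by change of measure by Tyagi and Watanabe (2020). The closest result is the exact strong converse exponent of soft covering for discrete memoryless channels (He et al., 2024). For diagonal covariances and $\nu=1$, our overlap exponent is its continuous counterpart. The present analysis adds arbitrary covariance matrices, the two-sided link to the NCE covariance, and the thresholds (9) and (11). The last of these lies outside the regime of fixed rates.

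## Appendix: Proofs

### A.1 Proof of Lemma 1

Integration by parts gives $\mathrm E\,\psi(s)=0$ and $\mathrm E\,s\psi(s)=-1$. The functions $p(s)$ and $sp(s)$ are bounded, since their derivatives are integrable.

The functions $1,s,\psi,s\psi$ are linearly independent. Indeed, a nontrivial relation would make $\psi$ affine or of the form $a+b/(s-s_0)$. Local integrability of $\psi$ forces $b=0$. An affine $\psi$ makes $p$ Gaussian or nonintegrable.

With $\psi_i=\psi(s_i)$, we have

$$\xi_V=\sum_iV_{ii}(s_i\psi_i+1)+\sum_{i<j}(V_{ij}\psi_is_j+V_{ji}\psi_js_i).$$

The summands are centered and orthogonal. Linear independence thus gives $F(V)\ge\|V\|^2/C$, where $\|V\|$ is the Frobenius norm.

Martingale differences satisfy $\|\sum d_j\|_k^2\le C_k\sum\|d_j\|_k^2$ for $k\ge2$ (Burkholder, 1973). Apply this once to the diagonal sum, and twice to each of $\sum_js_j\sum_{i<j}V_{ij}\psi_i$ and $\sum_j\psi_j\sum_{i<j}V_{ji}s_i$. With norms taken under $p_d$, we get

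$$\|\xi_V\|_k^2\le C_k'\|V\|^2\le C_k''F(V). \tag{12}$$

*Part (a).* Put $P=w/p_d$. Then $0\le P\le1$ and $\int Pp_d\le\Omega$. Hölder's inequality gives $N(V)\le\|\xi_V\|_{2k}^2\,\Omega^{1-1/k}$. Take $k=1/\epsilon$ and use (12).

*Part (b).* Let $\mathbf s_{-ij}$ omit the coordinates $i$ and $j$, and choose

$$p_n(\mathbf s)=\binom n2^{-1}\sum_{i<j}\varphi(s_i)\varphi(s_j)\,q(\mathbf s_{-ij}).$$

Put $m=\min(p,\varphi)$. Since $w\ge\frac12\min(p_d,\nu p_n)$, every pair $i<j$ satisfies

$$w\ge n^{-2}\,m(s_i)\,m(s_j)\,\min\big(p^{\otimes(n-2)},\nu q\big)(\mathbf s_{-ij}).$$

For fixed $\mathbf s_{-ij}$, the function $\xi_V-a$ equals

$$V_{ii}s_i\psi_i+V_{jj}s_j\psi_j+V_{ij}\psi_is_j+V_{ji}\psi_js_i$$

plus a linear combination of $1,s_i,s_j,\psi_i,\psi_j$. These nine functions are linearly independent in $L^2(m\otimes m)$. Hence

$$N(V)\ge C^{-1}n^{-2}\,\Omega_0\,(V_{ii}^2+V_{jj}^2+V_{ij}^2+V_{ji}^2).$$

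Choose a pair that contains the largest entry of $V$. Its square is at least $\|V\|^2/n^2$, and $F(V)\le C\|V\|^2$ by (12).

*Part (c).* Let $\delta=\int|p_n-p_d|$. Then $\int(P-\frac12)^2p_d\le\delta$. By the Cauchy–Schwarz inequality and (12), for every $a$,

$$\Big|\int(\xi_V-a)^2w-\tfrac12\big(F(V)+a^2\big)\Big|\le C\sqrt\delta\,\big(F(V)+a^2\big).$$

Minimizing over $a$ gives $N=(\frac12+O(\sqrt\delta))F$. ∎

### A.2 Proof of Theorem 1

*Part (a).* Let $p_n=\sum_{k=1}^K\pi_kq_k$ with Gaussian $q_k$. Draw $\mathbf S$ from the density $\min(p_d,\nu p_n)/\Omega$. Given $\mathbf S$, draw a label $H$ with probabilities $\pi_kq_k(\mathbf S)/p_n(\mathbf S)$. Denote the joint law by $\mathbb P$.

The density of $\mathbf S$ is at most $p_d/\Omega$, and $I(H;\mathbf S)\le\ln K$. The joint density of $(H,\mathbf S)$ is at most $\nu\pi_kq_k/\Omega$. Therefore

$$\begin{aligned}
D(\mathbb P_{\mathbf S}\|p^{\otimes n})&\le\ln(1/\Omega),\\
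\mathrm E\,D(\mathbb P_{\mathbf S|H}\|p^{\otimes n})&\le\ln(K/\Omega),\\
\mathrm E\,D(\mathbb P_{\mathbf S|H}\|q_H)&\le\ln(\nu/\Omega).
\end{aligned}\tag{13}$$

Let $J$ be independent and uniform on $\{1,\ldots,n\}$. Put $X=S_J$ and $W=(J,H,S_1,\ldots,S_{J-1})$. Under $q_H$, the conditional law of coordinate $J$ given the earlier coordinates is Gaussian. Let $U=U(W)$ be its mean and standard deviation, and let $Q$ be the law of $(U,X)$.

By the chain rule, the last two left sides of (13) equal $n\,\mathrm E\,D(\mathbb P_{X|W}\|p)$ and $n\,\mathrm E\,D(\mathbb P_{X|W}\|\varphi_U)$. By convexity of the divergence, they are at least $nD_2$ and $nD_3$. The same argument without $H$ shows that the first is at least $nD_1$. Thus

$$\ln(1/\Omega)\ge\max\{nD_1,\;nD_2-\ln K,\;nD_3-\ln\nu\}\ge n\mathcal E .$$

Lemma 1(a) gives the covariance bound.

*Part (b).* Fix $\delta>0$ and a law $Q$ with finite $D_1,D_2,D_3$, and put $I=D_2-D_1$. Write $Q(\mathbf s)$, $Q(\mathbf s|\mathbf u)$ and $\varphi_{\mathbf u}(\mathbf s)$ for the $n$-fold product densities. Let $\mathcal T$ be the set of pairs $(\mathbf u,\mathbf s)$ with

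$$\frac{Q(\mathbf s)}{p_d(\mathbf s)}\le e^{n(D_1+\delta)},\qquad\frac{Q(\mathbf s|\mathbf u)}{Q(\mathbf s)}\le e^{n(I+\delta)},\qquad\frac{Q(\mathbf s|\mathbf u)}{\varphi_{\mathbf u}(\mathbf s)}\le e^{n(D_3+\delta)}.$$

By the law of large numbers, $\tau_n=Q^{\otimes n}(\mathcal T)\to1$.

Draw $\mathbf u_1,\ldots,\mathbf u_K$ independently from $Q_U^{\otimes n}$, and set

$$q=\frac1K\sum_k\varphi_{\mathbf u_k},\qquad Y(\mathbf s)=\frac1K\sum_k\frac{Q(\mathbf s|\mathbf u_k)}{Q(\mathbf s)}\mathbf 1_{\mathcal T}(\mathbf u_k,\mathbf s).$$

With $a=e^{-n(D_1+\delta)}$ and $b=\nu e^{-n(D_3+\delta)}$, the definition of $\mathcal T$ gives

$$\min(p_d,\nu q)\ge Q(\mathbf s)\min(a,bY)\ge Q(\mathbf s)\,\frac{abY}{a+bY}.$$

Average over the $\mathbf u_k$ and an independent $\mathbf s\sim Q_X^{\otimes n}$. Then $\mathrm EY=\tau_n$ and $\mathrm EY^2\le1+e^{n(I+\delta)}/K$. The Cauchy–Schwarz inequality gives $\mathrm E[Y/(a+bY)]\ge(\mathrm EY)^2/(a\mathrm EY+b\mathrm EY^2)$. Hence some choice of the $\mathbf u_k$ has overlap at least

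$$\frac{\tau_n^2}{e^{n(D_1+\delta)}+e^{n(D_2+2\delta)}/K+e^{n(D_3+\delta)}/\nu}. \tag{14}$$

Apply (14) in dimension $n-2$ with $\lfloor K_n/\binom n2\rfloor$ components, and use Lemma 1(b). Finally, let $\delta\to0$ and let $Q$ approach the infimum in (5), both sufficiently slowly as $n$ grows. ∎

### A.3 Proof of Theorem 2

*Part (a).* Suppose $\mathcal E(R,0)=0$. There are laws $Q^j$ with $D_1,D_3\to0$ and $D_2\le R+o(1)$. Let $\tilde Q^j$ have the same law of $U$ as $Q^j$, but with $X=\mu+\sigma Z$. By Pinsker's inequality, the total variation distance between $Q^j$ and $\tilde Q^j$ tends to zero, and both marginals of $X$ tend to $p$.

If $|\mu|\ge L$ or $\sigma\ge2L$, then $\Pr(|\mu+\sigma Z|>L)\ge\frac12$. The laws of $U$ are therefore tight on $\mathbb R\times[0,\infty)$. Along a subsequence, $\tilde Q^j$ and $Q^j$ converge weakly to a law $Q$ under which $X=\mu+\sigma Z$ and $X$ has density $p$.

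Now $D_2=D(Q\|Q_U\otimes p)$ is weakly lower semicontinuous, so the limit has $D_2\le R$. This excludes $\sigma=0$. Thus $Q$ is a representation with $I(U;X)\le R$, and $R_c\le R$.

If $R_c=0$, then $\mathcal E(R,0)=0$ for all $R>0$, and so $\mathcal E(0,0)=0$. The preceding argument yields a representation with $X$ independent of $U$. This makes $p$ Gaussian, contrary to (S).

*Part (b).* Take a representation of any density $\tilde p$. For independent copies $(U_i,X_i)$, put

$$\imath=\sum_{i=1}^n\ln\frac{\varphi_{U_i}(X_i)}{\tilde p(X_i)}.$$

For every $t$, some mixture $q$ of $K$ Gaussians satisfies

$$\int|q-\tilde p^{\otimes n}|\le2\Pr(\imath>t)+\sqrt{e^t/K}. \tag{15}$$

To see this, draw $q$ as in A.2, so that its mean is $\tilde p^{\otimes n}$. Split each component according to whether it exceeds $e^t\tilde p^{\otimes n}$. The large parts have expected mass $\Pr(\imath>t)$ and contribute at most twice this amount. The average of the small parts has pointwise variance at most $e^t(\tilde p^{\otimes n})^2/K$.

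Now take a representation of $p$ with $I(U;X)<R'<R$, and put $t=nR'$ and $K=\lfloor e^{nR}\rfloor$. Both terms in (15) tend to zero, and Lemma 1(c) applies. ∎

### A.4 Proof of Corollary 2

Normalize each shape matrix $\Lambda$ to determinant one, and round $\tau$ up to the grid $e^{j/n}$, $j\in\mathbb Z$. Each Gaussian density is at most $\sqrt e$ times its rounded version $q$, whose covariance has determinant $e^j$.

Bounding either factor by its supremum gives $\int\sqrt{p_dq}\le C^ne^{-|j|/4}$, because $p$ is bounded and $\int\sqrt p<\infty$. The overlap is subadditive in the noise, so the terms with $|j|>n^2$ contribute at most $C^nK\nu e^{-n^2/4}$ after enlarging $C$. The remaining terms are dominated by $\sqrt e$ times a mixture of at most $3n^2K$ Gaussians, to which (6) applies. ∎

### A.5 Proof of Theorem 3

For every $u=(\mu,\sigma)$,

$$\int|x|^{-t}\varphi_u(x)^{1-t}dx=\int|z+\mu/\sigma|^{-t}\varphi(z)^{1-t}dz\le\int|z|^{-t}\varphi(z)^{1-t}dz,$$

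since $|z|^{-t}$ and $\varphi^{1-t}$ are both symmetric and decreasing in $|z|$.

Let $Q$ have finite divergences. We use the inequality $\mathrm E_Qf\le D(Q\|P)+\ln\mathrm E_Pe^f$ twice. First take $f=-t\ln(|X|\varphi_U(X))$, with reference law $Q_U(du)\varphi_u(x)dx$. Then take $f=t\ln(|X|p(X))$, with reference law $p$. The two expectations add up to $-t(D_2-D_3)$. Hence

$$D_1+tD_2+(1-t)D_3\ge-\ln M(t), \tag{16}$$

which implies (8).

A representation has $D_1=D_3=0$, so (16) gives $I(U;X)\ge-t^{-1}\ln M(t)$. As $t\to0$, this bound tends to the right side of (9). The expectations there are finite because $p$ is bounded and has finite variance.

For a scale mixture $S=\sigma Z$, take $U=(0,\sigma)$. Then $|S|\varphi_U(S)=|Z|\varphi(Z)$, so $I(U;S)=\mathrm E\ln[\varphi_U(S)/p(S)]$ equals the right side of (9). ∎

### A.6 Proof of Theorem 4

The entropy of $p$ is $h=\ln[2\Gamma(1+1/\beta)]+1/\beta$. For small $\eta>0$, put

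$$L=\Big(\ln\frac1\eta\Big)^{1/\beta},\qquad\sigma_\star^2=\frac{L^{2-\beta}}2,\qquad r(\eta)=h-\tfrac12\ln(2\pi e\sigma_\star^2).$$

Then $r(1/n)=\ln\kappa_n$, and $r(\eta)$ equals $(\frac12-\frac1\beta)\ln\ln(1/\eta)$ plus a constant.

*Part (a).* We first show that, uniformly in $Q$ as $\eta\to0$,

$$D_1,D_3\le\eta\quad\Longrightarrow\quad D_2\ge r(\eta)-o(1). \tag{17}$$

For any event, the Hellinger bound gives $|\sqrt{P(\cdot)}-\sqrt{P'(\cdot)}|\le\sqrt{D(P\|P')}$. Under $p$, the event $|X|>L$ has probability at most $\eta$ when $\eta$ is small. Two applications of the bound give $\Pr(|\mu+\sigma Z|>L)\le9\eta$, where $U\sim Q_U$. A nonzero mean only increases this tail probability, so

$$\Pr(|Z|>L/\sigma)\le9\eta .$$

Fix $\zeta>0$ and put $\sigma_1^2=(1+\zeta)\sigma_\star^2$. Since $\Pr(|Z|>L/\sigma_1)=\eta^{1/(1+\zeta)+o(1)}$, it follows that $Q(\sigma>\sigma_1)\le\eta^{\zeta/(1+\zeta)+o(1)}$.

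Let $\mathcal G$ be the set of $u$ with $\sigma\le\sigma_1$ and $D(Q_{X|u}\|\varphi_u)\le\sqrt\eta$. By Markov's inequality and the last bound, $Q(\mathcal G^c)$ is at most a fixed positive power of $\eta$.

For $u\in\mathcal G$, put $v=\mathrm E[(X-\mu)^2/\sigma^2\mid u]$. The maximum entropy property of the Gaussian gives $\frac12(v-1-\ln v)\le\sqrt\eta$, so $v=1+o(1)$ uniformly. Therefore

$$\begin{aligned}
D(Q_{X|u}\|p)&=D(Q_{X|u}\|\varphi_u)+\mathrm E[\ln\varphi_u(X)-\ln p(X)\mid u]\\
&\ge-\tfrac12\ln(2\pi e\sigma_1^2)+\mathrm E[-\ln p(X)\mid u]-o(1).
\end{aligned}$$

Integrate over $\mathcal G$, and discard the nonnegative contribution of $\mathcal G^c$. We have $Q(\mathcal G^c)\ln\sigma_1\to0$. Moreover, $-\ln p$ is bounded below and $Q_X\to p$ in total variation. Truncating $-\ln p$ thus gives $\mathrm E[-\ln p(X);\,U\in\mathcal G]\ge h-o(1)$. Hence $D_2\ge r(\eta)-\frac12\ln(1+\zeta)-o(1)$. As $\zeta$ is arbitrary, (17) follows.

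Now take $\eta=n^{\epsilon-1}$ and $R=\ln\kappa_n+\ln(1-\epsilon)$. If $\mathcal E(R,0)<\eta$, then (17) gives

$$R+\eta\ge\ln\kappa_n+\Big(\frac12-\frac1\beta\Big)\ln(1-\epsilon)-o(1),$$

which is false for large $n$. Thus $n\mathcal E(R,0)\ge n^\epsilon$. Theorem 1(a), with its parameter set to $\frac12$, proves the claim.

*Part (b).* Take $\eta=1/(n\ln n)$, so that $r(\eta)=\ln\kappa_n+o(1)$. Let $\ell_b(x)=e^{-|x|/b}/(2b)$, and put

$$\tilde p=(1-\eta)p+\eta\ell_1 .$$

Then $\int|\tilde p^{\otimes n}-p^{\otimes n}|\le2n\eta\to0$. We construct a representation of $\tilde p$ in which most components have width close to $\sigma_\star$.

*Step 1: The wide components.* Fix $\zeta\in(0,1)$, and put

$$\sigma_0^2=(1-\zeta)^3\sigma_\star^2,\qquad m=\ln L,\qquad\delta=m^{-2},\qquad f=(1-\delta)\,\varphi_{(0,\sigma_0)}*(p\mathbf 1_{[-m,m]}).$$

We claim that $f\le(1-\delta/2)\tilde p$ for large $n$. Write $\Phi(x)=|x|^\beta$. For $|x|\le m/\zeta$, convexity of $\Phi$ gives

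$$(\varphi_{(0,\sigma_0)}*p)(x)\le p(x)\exp\big(\sigma_0^2\Phi'(x)^2/2\big)=p(x)(1+o(\delta)).$$

Since $\eta=o(\delta)$, the claim holds in this range. For $|x|>m/\zeta$, we have $|x|-m\ge(1-\zeta)|x|$, and so

$$f(x)\le\sigma_0^{-1}e^{-\zeta L^{\beta-2}x^2}\cdot e^{-L^{\beta-2}x^2}.$$

The first factor is $o(1)e^{-|x|}$ uniformly. The second is at most $e^{-|x|^\beta}$ if $|x|\le L$, and at most $\eta$ otherwise. Thus $f=o(\tilde p)$ uniformly in this range, which proves the claim.

*Step 2: The remainder.* Let $g=\tilde p-f$. Then $g\ge\delta\tilde p/2$, and $\int g\le2\delta$ for large $n$. In the sense of measures,

$$p''\le\Phi'^2p,\qquad\ell_1''\le\ell_1,\qquad-f''\le f/\sigma_0^2 .$$

For $|x|\le2L$, we have $\Phi'^2=O(L^{2\beta-2})$. For $|x|>2L$, we have $|x|^\beta\ge L^\beta+\frac34|x|^\beta$, so $\Phi'^2p\le\eta\ell_1$ for large $n$. Consequently,

$$g''\le O(L^{2\beta-2})\,\tilde p\le L^{2\beta}g .$$

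With $b=L^{-\beta}$, the measure $g-b^2g''$ is therefore nonnegative, and its mass is $\int g$. Since $\ell_b-b^2\ell_b''$ is the unit mass at zero,

$$g=\ell_b*(g-b^2g'').$$

Finally, $\ell_b$ is the density of $b\sqrt{2Y}Z$, where $Y$ is an independent standard exponential variable. So $g$ is itself a mixture of Gaussians.

*Step 3: The number of components.* We have represented $\tilde p$ with $\sigma=\sigma_0$ except on an event of probability at most $2\delta$, where $\sigma=b\sqrt{2Y}$. Hence

$$\mathrm E\ln\sigma=\ln\sigma_0+O(\delta\ln L)=\ln\sigma_0+o(1),\qquad\mathrm E(\ln\sigma)^2=O(\ln^2L).$$

Also, $p/2\le\tilde p\le1$, and $\tilde p$ has moments bounded uniformly in $n$. This gives $\mathrm E(\ln\tilde p(X))^2=O(1)$. By Gibbs' inequality, $\mathrm E[-\ln\tilde p(X)]\le\mathrm E[-\ln p(X)]=h+o(1)$.

Each summand of $\imath$ in (15) has the form $-\frac12\ln(2\pi\sigma^2)-\frac12Z^2-\ln\tilde p(X)$. Its variance is $O((\ln\ln n)^2)$, and its mean is at most

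$$\ln\kappa_n-\tfrac32\ln(1-\zeta)+o(1).$$

Choose $\zeta$ and $\alpha$ with $-\frac32\ln(1-\zeta)<\alpha<\ln(1+\epsilon)$. In (15), take $t=n(\ln\kappa_n+\alpha)$ and $K=\lfloor[(1+\epsilon)\kappa_n]^n\rfloor$. The first term tends to zero by Chebyshev's inequality, and the second by the choice of $\alpha$. Lemma 1(c) completes the proof. ∎
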